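\documentclass[final,1p,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\journal{ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kb}{\bar{\kappa}}

\begin{document}
\begin{frontmatter}

\title{Limits of the Square-Root Law Under Stationary Pressure to Liquidate: Lower Bounds and Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{bck} obtain a square-root law for the optimized price impact of small orders from linear temporary impact, a falling geometric Brownian price and a ban on short sales. We determine how far the law extends when the price is any square-integrable supermartingale whose non-zero drift is stationary jointly with the trader's information. In such a market the local exponent of the mean impact is \emph{at least one half at every order size}. If it equals one half at a single size, the drift is constant in time. The mean impact of small orders follows a square-root law precisely when the drift has an absolutely continuous part. Otherwise every exponent strictly between one half and one can occur, and the smallest possible order of magnitude at size $z$ is $z\log(1/z)$. The root mean square of the marginal impact, in contrast, follows the square-root law exactly at all sizes.

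The main mathematical tool is a monotonicity formula for the Hamilton-Jacobi-Bellman equation of the problem. It requires neither a Markov structure nor any regularity of the drift.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We consider the cost of selling a block of shares in a falling market. Selling depresses the execution price in proportion to its speed, short positions are forbidden, and there is no deadline. \citet{bck}, hereafter BCK, solve this problem for a geometric Brownian motion. They find that the optimal implementation shortfall per share, called the price impact, is asymptotically proportional to the square root of the order size as the size tends to zero. Our question is how far this statement can be pushed, towards orders of any size and towards a drift that changes over time.

For a constant drift the exponent has a simple explanation. Selling $z$ shares in time $T$ costs a multiple of $z/T$ per share in temporary impact and a multiple of $T$ in delay, and the two balance at $T\sim\sqrt z$. This argument appears already in \citet{gabaix}. It says little about a drift that fluctuates while the order is being executed. The trader then adapts the speed of selling to forecasts of the drift, and the problem no longer reduces to an ordinary differential equation (ODE). One might expect the local exponent of the impact curve to move to either side of one half.

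We show that in a stationary market it can move to one side only. Let the price be a square-integrable supermartingale whose drift is non-zero and stationary jointly with the available information. Let $\I(z)$ be the optimized impact, averaged over the state of the market at the arrival of the order. Our main result, Theorem \ref{thm:main}, states that
\[
\frac12\le\frac{z\,\I'(z)}{\I(z)}<1\qquad\text{for all }z>0,
\]
and that equality at one value of $z$ forces the drift to be constant in time. The square-root law is thus the extreme case among stationary falling markets.

Within the same class we identify what survives of the law. The root mean square of the marginal impact is exactly proportional to $\sqrt z$ (Theorem \ref{thm:rms}). The mean impact of small orders is of order $\sqrt z$ if and only if the drift has an absolutely continuous part (Theorem \ref{thm:bounds}). It is always at least of order $z\log(1/z)$, and this bound is attained (Theorem \ref{thm:floor}). Conversely, every curve that grows at most like $\sqrt z$, and whose exponent stays in $[1/2,\theta]$ for some $\theta<1$, is a mean impact curve up to constant factors (Theorem \ref{thm:converse}).

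Stationary prices in our sense are arithmetic, as in \citet{ac}, so the geometric model of BCK is not among them. The monotonicity formula behind the main result holds without stationarity, and so does the small-order limit once it is averaged over arrival times. The lower bound on the exponent can fail if the market is not stationary or if the price may rise predictably.

Section 2 sets up the model and reviews earlier work. Section 3 derives the Hamilton-Jacobi-Bellman (HJB) equation and Section 4 proves the lower bound on the exponent. Section 5 treats small and large orders, Section 6 contains the examples, and Section 7 closes with open questions.

\section{The model and related literature}

The filtration $(\F_t)_{t\ge0}$ satisfies the usual conditions, $\F_0$ need not be trivial, and $E_t$ denotes expectation given $\F_t$. A \emph{falling market} is an unaffected price of the form
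\[
S=S_0+M-A,
\]
where $M$ is a martingale, $A$ is predictable, right-continuous and nondecreasing, $M_0=A_0=0$, and $M_t,A_t\in L^2$ for all $t$. We call $A$ the \emph{pressure} to liquidate. It may have jumps and a singular continuous part.

A \emph{schedule at time $t$} is an adapted, absolutely continuous, nonincreasing process $X\ge0$ on $[t,\infty)$ with $X_t=1$. A trader with an order of size $z$ holds $Z=zX$, sells at the rate $v=-\dot Z$ and receives $S-\eta v$ per share, where $\eta>0$. If the inventory remaining at time $T$ is marked to market, integration by parts gives the expected shortfall
\[
zS_t-E_t\Big[\int_t^T(S-\eta v)v\,ds+Z_TS_T\Big]=E_t\Big[\int_{(t,T]}Z\,dA+\eta\int_t^Tv^2ds\Big].
\]
We let $T\to\infty$ and define the optimized \emph{price impact} per share by
\begin{equation}\label{eq:I}
I_t(z):=\operatorname*{ess\,inf}_X E_t\Big[\int_{(t,\infty)}X\,dA+\eta z\int_t^\infty\dot X^2ds\Big].
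\end{equation}
Allowing purchases would not change \eqref{eq:I}, because replacing $X\ge0$ by its running minimum increases neither integral. Since $\eta$ enters only through $\eta z$, \emph{we take $\eta=1$ in lemmas, propositions and proofs}. Theorems are stated for general $\eta$.

In BCK the price is a geometric Brownian motion with drift rate $\lambda$ and volatility $\sigma$, the inventory earns interest $r$, and revenue is discounted at a rate $\rho>\lambda+r$. When $\rho=r=0$ this is a falling market, and $I_0(z)=S_0-V(S_0,z)/z$ for their value function $V$. Whenever $\rho\ge2r$, as in all their numerical examples, one obtains a falling market by using the price $e^{(r-\rho)t}S_t$, the inventory $e^{-rt}Z_t$ and the clock $\int_0^te^{(\rho-2r)s}ds$.

\begin{definition}
A falling market is \emph{stationary} if $\kb:=E[A_1]>0$ and there is a group $(\vartheta_t)_{t\in\mathbb R}$ of measure-preserving bijections such that
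\[
A_{t+s}-A_t=A_s\circ\vartheta_t,\qquad\F_{t+s}=\vartheta_t^{-1}\F_s\qquad\text{for }s,t\ge0.
\]
It is \emph{ergodic} if, in addition, this group is ergodic.
\end{definition}

The definition covers drifts driven by stationary factors, drifts with long memory, and periodic patterns met at a uniformly distributed phase. In a stationary market $E[A_t]=\kb t$. The schedules at time $t$ are the shifts of the schedules at time $0$, so $I_t=I_0\circ\vartheta_t$. The \emph{mean impact} and its \emph{local exponent} are
\[
\I(z):=E[I_0(z)],\qquad\beta(z):=z\,\I'(z)/\I(z).
\]

Earlier work on general drifts mostly has a fixed horizon and no constraint on the sign of the inventory. \citet{ln} treat Markovian signals, \citet{bmo} allow singular drifts, and \citet{dg} do not require a semimartingale. With linear temporary impact these problems are linear-quadratic and their value is a quadratic polynomial in $z$, so fractional powers do not arise. \citet{bbf} have an endogenous horizon in a model with transient impact and a constant drift rate. The closest work is BCK, together with the analysis of their ODE in \citet{bcw} and \citet{quittner}. There the square-root law is the leading term of an expansion at $z=0$. We know of no earlier bound on the exponent for general drifts and all order sizes.

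Empirical exponents at or somewhat above one half are reported in \citet{athl} and \citet{toth}. Their origin remains under discussion, see \citet{bonart} and \citet{bmt}. Like BCK, we study an optimized shortfall that includes the cost of delay, and we make no empirical claim.

\section{HJB equation in a general falling market}

With primes denoting derivatives in the order size, put
\[
C_t:=zI_t,\qquad q_t:=C_t',\qquad D_t:=z^2I_t'=zq_t-C_t.
\]
Here $C$ is the total shortfall and $q$ is the \emph{marginal impact}. The feedback selling rate of BCK is $q/(2\eta)$. For an optimal schedule, $D$ is the part of $C$ paid as temporary impact. Our proofs do not need an optimal schedule to exist.

\begin{lemma}\label{lem:shape}
For each $t$ the random function $I_t$ has a version with the following properties.

i) It is concave, nondecreasing and continuously differentiable on $(0,\infty)$, with $I_t(0+)=0$. For every $h>0$,
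\begin{equation}\label{eq:linear}
I_t(z)\le E_t[A_{t+h}-A_t]+z/h.
\end{equation}

ii) The functions $q_t$ and $D_t$ are nondecreasing and locally Lipschitz, and
\begin{equation}\label{eq:shape}
0\le D_t\le C_t,\qquad I_t\le q_t\le2I_t,\qquad 0\le D_t'=zq_t'\le q_t\ \text{ a.e.}
\end{equation}
In particular $q_t(z)/z$ is nonincreasing.

iii) For a bounded $\F_t$-measurable size $\zeta\ge0$, every schedule has conditional expected shortfall at least $C_t(\zeta)$, and for each $\eps>0$ some schedule has at most $C_t(\zeta)+\eps$.
\end{lemma}

\begin{proof}
Write the conditional expectation in \eqref{eq:I} as $H^X+zK^X$. Selling at constant speed on $[t,t+h]$ gives \eqref{eq:linear}. Choose a sequence of schedules $X^n$ whose infimum equals the essential infimum at all rational $z$, and set $I_t(z)=\inf_n(H^{X^n}+zK^{X^n})$ for all $z>0$. This function is finite, concave and nondecreasing. For any schedule $X$, continuity shows that almost surely $I_t(z)\le H^X+zK^X$ for all $z$. This identifies $I_t$ as a version and proves the first half of iii). The second half follows by pasting the $X^n$ over an $\F_t$-measurable partition. Right-continuity of $A$ and \eqref{eq:linear} give $I_t(0+)=0$.

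The shortfall is convex in $Z$ and convex combinations of inventory paths are feasible, so $C_t$ is convex. Concavity of $I_t$ and convexity of $zI_t$ order the one-sided derivatives of $I_t$ in opposite ways. Hence $I_t$ is continuously differentiable.

Concavity also gives $0\le zI_t'\le I_t$, which proves the first two claims in \eqref{eq:shape}. By convexity of $C_t$ both $q_t$ and $D_t$ are nondecreasing, while $D_t/z^2=I_t'$ is nonincreasing. Therefore $D_t$ and $q_t=(C_t+D_t)/z$ are locally Lipschitz, and $z^2q_t'=zD_t'\le2D_t\le C_t+D_t=zq_t$ almost everywhere.
\end{proof}

The next bound holds path by path, so its parameter $p$ may depend on the future.

\begin{lemma}\label{lem:dual}
For every schedule at time $t$ and every $p\ge0$,
\begin{equation}\label{eq:dual}
\int_{(t,\infty)}Z\,dA+\int_t^\infty v^2ds\ \ge\ zp-\frac14\int_t^\infty\big((p-A_s+A_t)^+\big)^2ds.
\end{equation}
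Suppose $(A_{t+s}-A_t)/s\to k\in[0,\infty)$ as $s\to0$, resp.\ $s\to\infty$. Then for $p=2\sqrt{kz}$ the right-hand side equals $(\frac43\sqrt k+o(1))z^{3/2}$ as $z\to0$, resp.\ $z\to\infty$.
\end{lemma}

\begin{proof}
Let $P_s=(p-A_s+A_t)^+$. We may assume $\int P^2ds<\infty$, so that $P_\infty=0$. Since $-dP\le dA$, we have $\int Z\,dA\ge-\int Z\,dP=zp-\int Pv\,ds$. Now \eqref{eq:dual} follows from $v^2-Pv\ge-P^2/4$.

The second claim is trivial for $k=0$. For $k>0$ substitute $s=t+u\sqrt z$. After division by $z$ the integrand is at most $4k$, eventually vanishes for $u\ge3/\sqrt k$, and converges to $((2\sqrt k-ku)^+)^2$. The integral of this limit is $\frac83\sqrt k$.
\end{proof}

If $A_t=kt$ with $k>0$, the schedule $X_s=((1-s/T)^+)^2$ costs $kT/3+4z/(3T)$ per share. For $T=2\sqrt{z/k}$ this matches \eqref{eq:dual} with $p=2\sqrt{kz}$. Together with \eqref{eq:linear} for $k=0$, this shows that for $\F_0$-measurable $k$
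\begin{equation}\label{eq:constant}
A_t=kt\ \text{ for all }t\quad\Longrightarrow\quad I_0(z)=\tfrac43\sqrt{\eta kz}.
\end{equation}

For general $A$ the ODE of BCK is replaced by a stochastic HJB equation in the sense of \citet{peng}. We derive the form we need directly.

\begin{proposition}\label{prop:hjb}
In every falling market, $t\mapsto C_t(z)$ and $t\mapsto q_t(z)$ are right-continuous and locally bounded in $L^2$. For $s\le t$ and bounded $\F_s$-measurable $\xi$,
\begin{equation}\label{eq:hjb}
E\Big[\xi\big(C_t(z)-C_s(z)+z(A_t-A_s)\big)\Big]=\frac14\int_s^tE\big[\xi\,q_u(z)^2\big]du.
\end{equation}
\end{proposition}

\begin{proof}
Fix $z$ and write $a=A_{t+h}-A_t$ and $\Delta_h=E_t[C_{t+h}(z)+za]-C_t(z)$.

\emph{Step 1)} Take a schedule at time $t$ and let $Y=z-Z_{t+h}$. Its cost on $(t,t+h]$ is at least $(z-Y)a+Y^2/h$. By Lemma \ref{lem:shape}, its subsequent cost given $\F_{t+h}$ is at least $C_{t+h}(z-Y)\ge C_{t+h}(z)-Yq_{t+h}(z)$. Minimizing the sum over $Y$ yields
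\begin{equation}\label{eq:up}
\Delta_h\le\frac h4E_t\big[(q_{t+h}(z)+a)^2\big].
\end{equation}

\emph{Step 2)} Sell at an $\F_t$-measurable rate $w\in[0,z/h]$ until $t+h$ and continue almost optimally. This gives $C_t(z)\le E_t[za+hw^2+C_{t+h}(z-hw)]$. Since $C_{t+h}$ is convex and $q_{t+h}(z)/z$ is nonincreasing,
\begin{equation}\label{eq:down}
\Delta_h\ge h\Big(w\Big(1-\frac{hw}z\Big)E_t[q_{t+h}(z)]-w^2\Big).
\end{equation}

\emph{Step 3)} For $t\le T$ we have $I_t(z)\le q_t(z)\le2E_t[A_{T+1}]+2z$, so the squares of these variables are uniformly integrable. By \eqref{eq:up}, and \eqref{eq:down} with $w=0$, the process $C_t(z)+zA_t$ is a submartingale with locally Lipschitz mean. It therefore has a right-continuous modification. Along any sequence $h\searrow0$, the convex functions $C_{t+h}$ thus converge almost surely to $C_t$ at all rational points. Their values and derivatives then converge at every $z>0$. By uniform integrability the convergence also holds in $L^2$.

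\emph{Step 4)} Divide \eqref{eq:up} and \eqref{eq:down} by $h$, and take $w=\min(q_t(z)/2,n)$. As $h\searrow0$ the two bounds converge in $L^1$ to $q_t(z)^2/4$ and $wq_t(z)-w^2$. Letting $n\to\infty$ shows that $\Delta_h/h\to q_t(z)^2/4$ in $L^1$. The left-hand side of \eqref{eq:hjb} is therefore a locally Lipschitz function of $t$ with right derivative $E[\xi q_t(z)^2]/4$.
\end{proof}

Averaging the HJB equation over the stationary law, a standard device in ergodic control, gives a form of the square-root law that has no error term.

\begin{theorem}\label{thm:rms}
In every stationary market $E[q_0(z)^2]=4\eta\kb z$ for all $z>0$.
\end{theorem}

\begin{proof}
Take $\xi=1$, $s=0$ and $t=1$ in \eqref{eq:hjb}.
\end{proof}

\section{Lower bound on the impact exponent}

The deviation from the square-root law is measured by
\begin{equation}\label{eq:R}
R_t:=2D_t-C_t=2z^{5/2}\big(I_t/\sqrt z\,\big)'.
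\end{equation}
This is the cost of temporary impact less the cost of delay. It can take either sign, depending on the state of the market. We shall use the identities
\begin{equation}\label{eq:Rid}
R_t'=2zq_t'-q_t,\qquad zq_t=3D_t-R_t.
\end{equation}

The pressure $A$ enters \eqref{eq:hjb} linearly in $z$, so it drops out of the dynamics of $D=zC'-C$. We bound the drift of $\log D$ by concavity, as in \citet{dv}. After multiplication by the order size, the bound turns out to be an exact derivative in the size minus a square. As in the monotonicity formula of \citet{weiss} for the obstacle problem, the square measures the departure from homogeneity.

\begin{proposition}\label{prop:mono}
For $\eps>0$ let
\[
W_t^\eps(z):=\frac{(R_t(z)+3\eps)^2}{2(D_t(z)+\eps)}+\frac12\int_0^z\Big(\frac{R_t(\zeta)+3\eps}{D_t(\zeta)+\eps}\Big)^2D_t'(\zeta)\,d\zeta\ \ge0.
\]
In every falling market, for all $T,z>0$,
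\begin{equation}\label{eq:mono}
\int_0^TE\Big[3R_t(z)+\frac92\eps-W_t^\eps(z)\Big]dt\ \ge\ 4\int_0^z\zeta\,E\Big[\log\frac{D_T(\zeta)+\eps}{D_0(\zeta)+\eps}\Big]d\zeta.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1)} For $\zeta\in(0,z)$ and $\mu\in(1,2)$ put
\[
G_t=\frac{C_t(\mu\zeta)-\mu C_t(\zeta)}{\mu-1},\qquad g_t=\frac{q_t(\mu\zeta)^2-\mu q_t(\zeta)^2}{4(\mu-1)}.
\]
Since $I_t$ is concave and nondecreasing, $0\le G_t\le\mu D_t(\zeta)$. Since $q_t(\zeta)\le q_t(\mu\zeta)\le\mu q_t(\zeta)$, we also have $|4g_t|\le2q_t(z)^2$.

Let $f(t)=E[\log(G_t+\eps)]$. Apply \eqref{eq:hjb} at the sizes $\mu\zeta$ and $\zeta$ with $\xi=1/(G_t+\eps)$. The terms in $A$ cancel, and concavity of the logarithm gives
\[
f(t+h)-f(t)\le E\Big[\frac{G_{t+h}-G_t}{G_t+\eps}\Big]=\int_t^{t+h}E\Big[\frac{g_u}{G_t+\eps}\Big]du.
\]
Hence $f(t)-Kt$ is nonincreasing on $[0,T]$ for some constant $K$. As $g$ is right-continuous in $L^1$, we get $f'(t)\le E[g_t/(G_t+\eps)]$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative, so
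\begin{equation}\label{eq:jensen}
E\Big[\log\frac{G_T+\eps}{G_0+\eps}\Big]\le\int_0^TE\Big[\frac{g_t}{G_t+\eps}\Big]dt.
\end{equation}

\emph{Step 2)} Multiply \eqref{eq:jensen} by $4\zeta$, integrate over $\zeta\in(0,z)$ and let $\mu\searrow1$. For each $t$, almost surely, $G_t\to D_t(\zeta)$ for all $\zeta$, and $4g_t\to2\zeta q_tq_t'-q_t^2=q_tR_t'$ for almost all $\zeta$. The bounds of Step 1) justify dominated convergence. The right-hand side of \eqref{eq:mono} is therefore at most
\begin{equation}\label{eq:inner}
\int_0^TE\Big[\int_0^z\frac{\zeta q_t(\zeta)R_t'(\zeta)}{D_t(\zeta)+\eps}\,d\zeta\Big]dt.
\end{equation}

\emph{Step 3)} Drop the index $t$ and write $\tilde D=D+\eps$ and $\tilde R=R+3\eps$. By \eqref{eq:Rid}, $\zeta q=3\tilde D-\tilde R$. Consequently
\[
\frac{\zeta qR'}{\tilde D}=3R'-\frac{\tilde R\tilde R'}{\tilde D}=\Big(3R-\frac{\tilde R^2}{2\tilde D}\Big)'-\frac{\tilde R^2D'}{2\tilde D^2}.
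\]
The function in brackets is locally Lipschitz and tends to $-9\eps/2$ as $\zeta\to0$. The inner integral in \eqref{eq:inner} thus equals $3R(z)+9\eps/2-W^\eps(z)$.
\end{proof}

In a stationary market the right-hand side of \eqref{eq:mono} vanishes. This leads to the main result.

\begin{theorem}\label{thm:main}
In every stationary market $\I$ is positive, concave and continuously differentiable, and
\[
\frac12\le\beta(z)<1\qquad\text{for all }z>0.
\]
In particular $\I(z)/\sqrt z$ is nondecreasing. The following are equivalent:

i) $\beta(z)=1/2$ for some $z>0$;

ii) $\beta(z)=1/2$ for all $z>0$;

iii) $A_t=kt$ for all $t$, where $k$ is $\F_0$-measurable.
\end{theorem}

\begin{proof}
\emph{Step 1)} Lemma \ref{lem:shape} and dominated convergence give concavity and differentiability, with $\beta=E[D_0]/E[C_0]\le1$. Positivity follows from Theorem \ref{thm:rms} and $q_0\le2I_0$. If $\beta(z)=1$, then $zI_0'(z)=I_0(z)$ almost surely, so the concave function $I_0$ is linear on $[0,z]$. Then $E[q_0(\zeta)^2]$ is proportional to $\zeta^2$ on $(0,z)$, contrary to Theorem \ref{thm:rms}.

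\emph{Step 2)} By stationarity, \eqref{eq:mono} reduces to
\begin{equation}\label{eq:stat}
3E[R_0(z)]\ge E[W_0^\eps(z)]-\tfrac92\eps.
\end{equation}
Letting $\eps\to0$ gives $E[R_0(z)]\ge0$. By \eqref{eq:R} this means $\beta(z)\ge1/2$.

\emph{Step 3)} By \eqref{eq:constant}, iii) implies ii), and ii) implies i). Assume $\beta(z)=1/2$. Then $E[W_0^\eps(z)]\to0$ by \eqref{eq:stat}. For $\eps\le1$ and $\zeta\le z$ we have $D_0(\zeta)+\eps\le D_0(z)+1$, so Fatou's lemma gives, almost surely,
\[
R_0(z)=0,\qquad\int_0^zR_0^2D_0'\,d\zeta=0.
\]
On a component of the open set $\{\zeta\in(0,z):R_0(\zeta)\ne0\}$ we thus have $D_0'=0$ and $R_0'=2D_0'-q_0\le0$ almost everywhere. But $R_0$ vanishes at both ends of the component, so it cannot be monotone there. Hence $R_0=0$ on $(0,z]$.

\emph{Step 4)} By \eqref{eq:R} and stationarity there are identically distributed, integrable, $\F_t$-measurable variables $k_t$ such that $I_t(\zeta)=\frac43\sqrt{k_t\zeta}$ and $q_t(\zeta)^2=4k_t\zeta$ for $\zeta\le z$. After division by $\zeta$, equation \eqref{eq:hjb} reads
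\[
\tfrac43\sqrt\zeta\,E\big[\xi(\sqrt{k_t}-\sqrt{k_s})\big]+E[\xi(A_t-A_s)]=\int_s^tE[\xi k_u]\,du.
\]
This holds for all $\zeta\le z$, so the coefficient of $\sqrt\zeta$ is zero. Thus $\sqrt{k_t}$ is a martingale with constant second moment, which forces $k_t=k_0$. The remaining terms show that $A_t-k_0t$ is a martingale. Being predictable and of finite variation, it vanishes.
\end{proof}

In economic terms, temporary impact accounts on average for at least half of the optimal shortfall. The two costs split evenly under a constant drift, and any stationary variation of the drift over time makes the share of delay strictly smaller.

\section{Small and large orders}

\subsection{Range of validity of the square-root law}

A predictable increasing process that is absolutely continuous with respect to another has a predictable density \citep[Proposition I.3.13]{js}. Apply this to $A_t$ and $A_t+t$. One obtains a predictable process $\kappa$ with values in $[0,\infty]$ such that, path by path, $\{\kappa=\infty\}$ has Lebesgue measure zero and $dA=\kappa\,dt$ on $\{\kappa<\infty\}$. By Lebesgue's theorem, $\kappa$ is the derivative of $A$ almost everywhere. The next result does not require stationarity.

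\begin{theorem}\label{thm:small}
In every falling market and for every $T>0$,
\[
\lim_{z\to0}\frac1{\sqrt{\eta z}}\int_0^TE[I_t(z)]\,dt=\frac43E\Big[\int_0^T\sqrt{\kappa_t}\,dt\Big].
\]
\end{theorem}

\begin{proof}
\emph{Step 1)} The expectation of $C_t(z)$ dominates that of the positive part of the right-hand side of \eqref{eq:dual}. Take $p=2\sqrt{\kappa_tz}$ where $\kappa_t<\infty$. Lemma \ref{lem:dual} and Fatou's lemma on $[0,T]\times\Omega$ give the lower bound.

\emph{Step 2)} Let $\xi=\sum_i\xi_i1_{(t_i,t_{i+1}]}$ be a simple predictable process on $(0,T]$ with values in $[1/n,n]$. Divide \eqref{eq:hjb} by $z$ and sum over the intervals. Since $E[I_{t_i}(z)]\to0$,
\[
\lim_{z\to0}\int_0^TE\Big[\xi_t\frac{q_t(z)^2}{4z}\Big]dt=E\Big[\int_{(0,T]}\xi\,dA\Big].
\]
The inequality $q/\sqrt z\le\xi q^2/(4z)+1/\xi$ now yields
\begin{equation}\label{eq:xi}
\limsup_{z\to0}\frac1{\sqrt z}\int_0^TE[q_t(z)]\,dt\le E\Big[\int_{(0,T]}\Big(\xi\,dA+\frac{dt}\xi\Big)\Big].
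\end{equation}
Simple processes are dense among predictable ones in $L^1$ of the finite measure $(dA+dt)\,dP$. Hence \eqref{eq:xi} holds for every predictable $\xi$ with values in $[1/n,n]$.

\emph{Step 3)} Take for $\xi$ the process $\kappa^{-1/2}$ truncated to $[1/n,n]$. The measure $\xi\,dA+dt/\xi$ is at most $2\,dt/n$ on $\{\kappa<n^{-2}\}$ and at most $2\,dA/n$ on $\{\kappa>n^2\}$. Elsewhere it equals $2\sqrt\kappa\,dt$. Letting $n\to\infty$ bounds the left-hand side of \eqref{eq:xi} by $2E[\int_0^T\sqrt{\kappa_t}\,dt]$. The upper bound follows from $I_t(z)=z^{-1}\int_0^zq_t(\zeta)\,d\zeta$.
\end{proof}

In a stationary market, Theorem \ref{thm:main} turns this limit into a lower bound at all sizes.

\begin{theorem}\label{thm:bounds}
In a stationary market let $m:=E[\int_0^1\sqrt{\kappa_t}\,dt]$. Then
\begin{equation}\label{eq:sandwich}
\frac43\,m\ \le\ \frac{\I(z)}{\sqrt{\eta z}}\ \le\ \frac43\sqrt{\kb}\qquad\text{for all }z>0.
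\end{equation}
The lower bound is the limit as $z\to0$. In particular, $\I(z)=o(\sqrt z)$ as $z\to0$ if and only if $dA$ is almost surely singular. If the market is ergodic, the upper bound is the limit as $z\to\infty$, and
\begin{equation}\label{eq:sum}
\int_0^\infty\Big(\beta(z)-\frac12\Big)\frac{dz}z=\log\frac{\sqrt{\kb}}m\in[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
The claims about the lower bound follow from Theorems \ref{thm:main} and \ref{thm:small}. For the upper bound use the deterministic schedule preceding \eqref{eq:constant} with $k=\kb$, together with $E[A_t]=\kb t$. In an ergodic market $A_t/t\to\kb$ almost surely, so Lemma \ref{lem:dual} and Fatou's lemma give the limit at infinity. Finally, the integrand in \eqref{eq:sum} is the differential of $\log(\I(z)/\sqrt z)$.
\end{proof}

For example, let $dA=e^{Y}dt$ with $Y$ a stationary Ornstein-Uhlenbeck process of variance $s^2$. The exponent then exceeds one half at every size, and its total excess \eqref{eq:sum} is $s^2/8$. Large departures from the law therefore occur even for continuous, strictly positive $\kappa$.

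\subsection{A lower bound for singular pressure}

When $m=0$ the lower bound in \eqref{eq:sandwich} is empty. Even then the impact of small orders cannot be linear.

\begin{theorem}\label{thm:floor}
In every stationary market, for all $T,z>0$,
\begin{equation}\label{eq:floor}
\I(z)\ge\frac{\eta z}T\,E\Big[\log\Big(1+\frac1{2\eta z}\int_0^T(A_T-A_s)\,ds\Big)\Big].
\end{equation}
Consequently
\begin{equation}\label{eq:floor2}
\liminf_{z\to0}\frac{\I(z)}{\eta z\log(1/z)}\ge\sup_{T>0}\frac{P(A_T>0)}T>0,
\end{equation}
and there is an ergodic market in which the first inequality is an equality.
\end{theorem}

\begin{proof}
\emph{Step 1)} By Poincar\'e recurrence, $A_\infty=\infty$ almost surely on $\{A_T>0\}$. Fix such a path and put $\Phi(t,y)=\int_t^\infty(y-A_s)^+ds$. For $\zeta>0$ there is a unique $y_t>A_t$ with $\Phi(t,y_t)=2\zeta$. Write $p_t=p_t(\zeta)=y_t-A_t$. The derivative in $p$ of the right-hand side of \eqref{eq:dual} is $z-\Phi(t,A_t+p)/2$. Its maximum over $p$ is therefore $\int_0^zp_t(\zeta)\,d\zeta$, and
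\begin{equation}\label{eq:foresight}
Tz\,\I(z)=\int_0^TE[C_t(z)]\,dt\ge E\Big[1_{\{A_T>0\}}\int_0^z\!\int_0^Tp_t(\zeta)\,dt\,d\zeta\Big].
\end{equation}

\emph{Step 2)} Fix $\zeta$. The function $y_t$ is nondecreasing, and $\Phi(t+h,y_t)\ge2\zeta-hp_t$. Since $\Phi(t+h,\cdot)$ is convex and vanishes at $A_t$,
\[
\frac{2\zeta}{y_{t+h}-A_t}\ge\frac{2\zeta-hp_t}{p_t}.
\]
For $hp_t<2\zeta$ this says $y_{t+h}-y_t\le hp_t^2/(2\zeta-hp_t)$. As $p_t\le y_T$ on $[0,T]$, the function $y$ is Lipschitz there, with $\dot y_t\le p_t^2/(2\zeta)$ almost everywhere.

\emph{Step 3)} For $s\le t$ we have $p_t\le y_t-A_s$, so $\frac d{dt}\log(y_t-A_s)\le p_t/(2\zeta)$. With $N(s)=\int_s^Tp_t\,dt/(2\zeta)$, integration over $[s,T]$ gives, for almost all $s$,
\[
A_T-A_s\le y_T-A_s\le p_se^{N(s)}=-2\zeta\frac d{ds}e^{N(s)}.
\]
Integrating over $s\in[0,T]$, we find for $\zeta\le z$ that
\[
\int_0^Tp_t(\zeta)\,dt=2\zeta N(0)\ge2\zeta\log\Big(1+\frac1{2z}\int_0^T(A_T-A_s)\,ds\Big).
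\]
Substitution into \eqref{eq:foresight} proves \eqref{eq:floor}. The integral under the logarithm is positive on $\{A_T>0\}$, so Fatou's lemma gives \eqref{eq:floor2}.

\emph{Step 4)} Let $A_t=\lfloor U+t\rfloor$, where $U$ is uniform on $[0,1)$ and generates every $\F_t$. With the rotations of the circle this market is ergodic, and the supremum in \eqref{eq:floor2} equals one. Selling at constant speed until the first jump gives $I_0(z)\le z/(1-U)$, while \eqref{eq:linear} gives $I_0(z)\le1+z$. Hence $\I(z)\le z\log(1/z)+2z$ for $z<1$.
\end{proof}

\section{Examples}

\subsection{Markets with a prescribed impact curve}

In every stationary market $\I(z)/\sqrt z$ is bounded and nondecreasing, and $\I(z)/z$ is decreasing. If the last condition is strengthened by an arbitrarily small power, there are no further restrictions up to constant factors. Theorem \ref{thm:floor} shows that some strengthening is necessary.

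\begin{theorem}\label{thm:converse}
Let $\varphi:(0,\infty)\to(0,\infty)$ be such that $\varphi(z)/\sqrt z$ is bounded and nondecreasing, and $\varphi(z)/z^\theta$ is nonincreasing for some $\theta<1$. Then there are an ergodic market and constants $c_1,c_2>0$ such that
\[
c_1\varphi(z)\le\I(z)\le c_2\varphi(z)\qquad\text{for all }z>0.
\]
In particular, for each $\theta\in(1/2,1)$ the mean impact of small orders can be of exact order $z^\theta$.
\end{theorem}

\begin{proof}
\emph{Step 1)} Put $F(y)=\varphi(y^2)/y$ and $\alpha=2\theta-1<1$, and rescale $\varphi$ so that $F(1)=1$. Then $F$ is nondecreasing and $F(y)/y^\alpha$ is nonincreasing, so $F(y)\ge y^\alpha\ge y$ on $(0,1]$. If $F(0+)>0$, the market $A_t=t$ will do. Assume $F(0+)=0$.

For $j\ge0$ let $\ell_j=2^{-j}$, and let $t_j$ be the smallest multiple of $\ell_j$ that is at least $F(\ell_j)$. Then
\[
1=t_0\ge t_1\ge\dots\to0,\qquad F(\ell_j)\le t_j\le2F(\ell_j).
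\]
For $j\ge1$ divide $[t_j,t_{j-1})$ into half-open cells of length $\ell_j$. Let $a(u)$ be the left endpoint of the cell containing $u$, with $a(0)=0$, and extend by $a(u+1)=a(u)+1$. This function is nondecreasing and right-continuous, and $a(u)\le u$. Set $A_t=a(U+t)-a(U)$, where $U$ is uniform on $[0,1)$ and generates every $\F_t$. The market is ergodic.

In the next two steps $z=\ell_n^2$, so that $\varphi(z)=\ell_nF(\ell_n)$.

\emph{Step 2)} The cells to the left of $t_n$ are shorter than $\ell_n$. If $U<t_n-2\ell_n$, then $A_{2\ell_n}\ge\ell_n$, and \eqref{eq:dual} with $p=\ell_n$ gives $I_0(z)\ge\ell_n/2$. Since $\ell_n=o(F(\ell_n))$, for large $n$ we get
\[
\I(z)\ge(t_n-2\ell_n)\ell_n/2\ge\varphi(z)/4.
\]

\emph{Step 3)} Suppose $U$ lies in a cell of length $\ell$, at distance $\tau$ from its right endpoint. Selling at constant speed over time $\tau$, or over time $\ell_n$, gives
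\[
I_0(z)\le\min(z/\tau,\ \ell+2\ell_n).
\]
The cells to the left of $t_n$ therefore contribute at most $3\ell_nt_n\le6\varphi(z)$ to $\I(z)$. A cell of length $\ell_j$ with $j\le n$ contributes at most
\[
\int_0^{\ell_j}\min(z/\tau,3\ell_j)\,d\tau=z\big(1+\log(3\ell_j^2/z)\big)\le3z(1+n-j).
\]
The number of such cells is at most
\[
t_{j-1}/\ell_j\le4F(\ell_j)/\ell_j\le4\cdot2^{-(1-\alpha)(n-j)}F(\ell_n)/\ell_n.
\]
Summing over $j$,
\[
\I(z)\le\Big(6+12\sum_{i\ge0}(1+i)2^{-(1-\alpha)i}\Big)\varphi(z).
\]

\emph{Step 4)} Both $\I$ and $\varphi$ are nondecreasing, and $\varphi(4z)\le4\varphi(z)$. The bounds at $z=4^{-n}$ thus extend, with other constants, to an interval $(0,z_0]$. On $[z_0,\infty)$ both functions are comparable to $\sqrt z$, by the hypothesis and by Theorems \ref{thm:main} and \ref{thm:bounds}.
\end{proof}

\subsection{The role of the two assumptions}

Stationarity cannot be dropped from Theorem \ref{thm:main}. Take the model of BCK with $\rho=r=0$ and $\lambda<0$. The first three terms of the series in their Section 5 give
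\[
I_0(z)=\frac43\sqrt{\eta|\lambda|S_0z}-\frac{\sigma^2+4|\lambda|}{12}\,\eta z+O(z^{3/2}).
\]
So $I_0(z)/\sqrt z$ falls below its limit at zero. It also tends to zero as $z\to\infty$, because $I_0\le S_0$. Proposition \ref{prop:mono} still applies, and bounds the time-averaged failure of monotonicity by the change in $E[\log(D_t+\eps)]$ over time.

Nor can the supermartingale property be replaced by a negative average drift. Let $\eta=1$, fix $\gamma\in(0,1)$, and put $s(u)=-u-\operatorname{dist}(u,\mathbb Z)^\gamma$. With $U$ as above, the price $S_t=s(U+t)$ has stationary increments with mean $-1$ per unit of time. Measure a seller's loss per share from the best price $\sup_tS_t$, which she could obtain if there were no impact.

For $U>1/2$ the best price occurs at time $1-U$. A share sold more than $h\le1/2$ away from that time loses at least $ch^\gamma$, where $c>0$ depends only on $\gamma$. Selling half of the order within distance $h$ of that time costs at least $z/(8h)$ per share of the order in temporary impact. With $h=z^{1/(1+\gamma)}$, the mean loss of small orders is at least a positive multiple of $z^{\gamma/(1+\gamma)}$. Its ratio to $\sqrt z$ is unbounded near zero and cannot be nondecreasing.

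\section{Conclusions}

We have examined how much of the square-root law of BCK remains in a stationary falling market with linear temporary impact. The law holds exactly for the root mean square of the marginal impact. For the mean impact, one half is a lower bound on the exponent at every size, attained only by a drift that is constant in time. Small orders follow the law when the pressure has an absolutely continuous part. Singular pressure produces every exponent strictly between one half and one, and the smallest possible order is $z\log(1/z)$.

Our description of the attainable curves is up to constant factors, and it omits curves whose exponent approaches one. An exact characterization remains open. We have also not treated non-linear or transient impact. Transient impact adds a state variable, and we do not know whether a counterpart of Proposition \ref{prop:mono} holds in that case.

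\end{document}
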